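\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Lc}{L_{\mathrm c}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Decoding Delay of Linear Network Coding for Broadcast with Feedback: A Threshold of Order $K^{3/2}$ in the Number of Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With random linear network coding over a small field, a receiver needs more than $K$ packets, on average, to recover a generation of $K$ source packets. Feedback is known to remove this overhead when the receivers do not outnumber the field elements. We ask how many receivers can be served before the overhead returns. We consider scalar linear coding over a fixed field, independent erasures of fixed probability $\varepsilon\in(0,1)$, and $K\to\infty$. If the transmitter learns the channel states at the start of each time step, there is a sharp threshold at an explicit multiple of $K^{3/2}$. Below it, all receivers can decode from their first $K$ packets with high probability. Above it, the optimal average delay is determined to within $o(1)$ time steps, with or without a deadline. If the transmitter only receives acknowledgements, our upper and lower bounds differ by a factor of $1-\varepsilon$ in the number of receivers. In both models, once the number of receivers grows faster than $K^{3/2}$, no scheme improves on the average delay of random coding by more than $o(1)$. The optimal encoder takes exponential time, but a polynomial-time encoder achieves vanishing average overhead for $o(K^{3/2})$ receivers.
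\end{abstract}

\begin{IEEEkeywords}
Network coding, broadcast, feedback, field size, delay, deadline, sharp threshold, soft covering.
\end{IEEEkeywords}

\section{Introduction}

Fountain coding \cite{Byers} and random linear network coding (RLNC) \cite{Ho} allow a single stream of packets to repair different losses at different receivers. The transmitter sends linear combinations of $K$ source packets over a field $\F$, and a receiver finishes when it holds $K$ independent combinations. Small fields make the arithmetic cheap. Their drawback is that a packet may be delivered and yet be useless, because it depends on packets that the receiver already has.

The resulting delay was bounded by Eryilmaz \textit{et al.} \cite{Eryilmaz} and Lucani \textit{et al.} \cite{Lucani}. Chatzigeorgiou and Tassi \cite{CT} computed the average listening time under a deadline. They also showed that, for erasure probability $\varepsilon$, the average decoding delay $\bar d$ of RLNC satisfies
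\begin{equation}
\frac{K}{1-\varepsilon}\le\bar d<\frac{1}{1-\varepsilon}\left[K+\frac{q(1-q^{-K})}{(q-1)^2}\right].
\label{eq:CT}
\end{equation}
RLNC does not approach the lower bound. Its mean number of useless packets tends to $\sum_{r\ge1}1/(q^r-1)$, which is about $1.607$ for $q=2$. Systematic transmission helps, but its advantage fades as $K$ grows \cite{CT,Yang}.

Feedback lets the transmitter choose its combinations. Keller \textit{et al.} \cite{Keller} showed that a packet useful to all $L$ receivers always exists if $L\le q$, in which case the lower bound in \eqref{eq:CT} is attained. Sung \textit{et al.} \cite{Sung} gave examples with $L=q+1$ in which no such packet exists, and proved that deciding its existence for general $L$ is NP-complete. Yu \textit{et al.} \cite{Yu} related the obstructions to matroid representability. Nevertheless, the binary heuristics simulated in \cite{Sung,Yu} perform well under random erasures.

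To our knowledge, the number of receivers that a fixed field can support under random erasures has not been studied. A rough count suggests an answer. Decoding times are spread over about $\sqrt K$ steps, so about $L/\sqrt K$ receivers are close to completion at any moment. A packet has $K$ coefficients with which to satisfy them, and the two quantities balance at $L\approx K^{3/2}$. This count overlooks two issues. The receivers are dependent, since they collect the same adaptively chosen packets. Also, the transmitter chooses on the order of $K^2$ coefficients beforehand, and could use them to steer the receivers into favorable states. We resolve both issues. For scalar linear coding, fixed $q$ and $\varepsilon$, independent erasures and $K\to\infty$, our contributions are as follows:
\begin{itemize}
\item When the current channel states are known, we find the optimal average listening time up to $o(1)$. Zero overhead at every receiver has a sharp threshold at
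\begin{equation}
\Lc=\frac{\sqrt{2\pi\varepsilon}\,\ln q}{(1-\varepsilon)\sum_{r\ge1}\ln\frac{1}{1-q^{-r}}}\;K^{3/2}.
\label{eq:Lc}
\end{equation}
\item With acknowledgements alone, the transition lies between $(1-\varepsilon)\Lc$ and $\Lc$. Allowing a vanishing probability of overhead thus raises the supported audience from $q$ to order $K^{3/2}$.
\item If $L/K^{3/2}\to\infty$, neither feedback nor code design reduces the average delay of RLNC by more than $o(1)$.
\item If $L=o(K^{3/2})$, acknowledgements and Gaussian elimination suffice to reach the lower bound in \eqref{eq:CT} up to $o(1)$.
\end{itemize}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} presents the coding scheme and the main result, Corollary~\ref{cor:main}. Section~\ref{sec:num} evaluates the thresholds and Section~\ref{sec:concl} discusses what remains open.

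\section{System Model}
\label{sec:model}

The field size $q$ and the erasure probability $\varepsilon\in(0,1)$ are fixed, and $p=1-\varepsilon$. Limits are taken as $K\to\infty$. A quantity is called \textit{negligible} if it is $O(\exp(-K^c))$ for some $c>0$.

At step $t=1,2,\ldots$, the transmitter selects a coding vector $g_t\in\F^K$ without looking at the contents of the source packets. It broadcasts $g_t$ and the corresponding linear combination. Receiver $i\in\{1,\ldots,L\}$ obtains the packet if $e_{i,t}=1$, where the $e_{i,t}$ are independent Bernoulli variables of mean $p$.

After step $t$, receiver $i$ has collected $S_i(t)$ packets, whose coding vectors span a space $V_{i,t}$. We call $U_{i,t}=V_{i,t}^\perp$ its \textit{null space} and $r_{i,t}=\dim U_{i,t}$ its \textit{deficiency}. It decodes at the first step $T_i$ at which the deficiency is zero. A packet received at step $t\le T_i$ is \textit{wasted} if $g_t\in V_{i,t-1}$. The number of wasted packets is the overhead $X_i$. We omit $i$ when discussing a single receiver.

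\begin{definition}
In an acknowledgement (ACK) scheme, $g_t$ is a function of private randomness and of all erasures before step $t$. In a channel state information (CSI) scheme, it may also depend on the erasures at step $t$. In RLNC, the $g_t$ are independent and uniform.
\end{definition}

\begin{definition}
For a deadline $N\le\infty$, the average listening time is $\bar n=L^{-1}\sum_i\E[\min(T_i,N)]$. It equals the average decoding delay $\bar d$ if $N=\infty$. Let $\bar n_0$ be its value for ideal receivers, which decode from any $K$ packets. The \textit{penalty} of a scheme is $\Delta=p(\bar n-\bar n_0)$. Its infima over the two classes of schemes are $\Delta_{\mathrm{ACK}}$ and $\Delta_{\mathrm{CSI}}$.
\end{definition}

Thus $\bar d=(K+\Delta)/p$ when there is no deadline. Wald's identity, applied to the actual and the ideal stopping times, gives
\begin{equation}
\Delta=\frac1L\sum_{i=1}^L\E\left[\min\{X_i,(S_i(N)-K)^+\}\right].
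\label{eq:wald}
\end{equation}

We measure time by $x_t=(pt-K)/\sqrt{\varepsilon K}$ and assume that $x_N\to\beta\in(-\infty,\infty]$, which includes $N=\infty$. Let $\varphi$ be the standard normal density. By the local central limit theorem,
\begin{equation}
\Pr(S(u)=m)=\frac{\varphi(x_t)+o(1)}{\sqrt{\varepsilon K}}
\label{eq:clt}
\end{equation}
uniformly for $K\le t\le3K/p$, $|u-t|\le K^{1/4}$ and $|m-K|\le K^{1/4}$.

Our results involve three functions of $z\in[0,1]$:
\begin{equation}
\Gamma(z)=\sum_{r\ge1}\frac{z}{q^r-z},\qquad
\Lambda(z)=\sum_{r\ge1}\ln\frac{q^r-z}{q^r-1},\qquad
I(z)=\Lambda(z)+\Gamma(z)\ln z,
\end{equation}
where $I(0)=\Lambda(0)$. Since $I'(z)=\Gamma'(z)\ln z$, the function $I$ decreases continuously and strictly to $I(1)=0$.

\begin{definition}
For $0<\rho<\infty$, let $z_\rho(x)$ be the solution of $I(z)=I(0)\min\{1,e^{x^2/2}/\rho\}$. Put $z_0\equiv0$ and $z_\infty\equiv1$. The limiting penalty is
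\begin{equation}
H(\rho,\beta)=\int_{-\infty}^{\beta}\varphi(x)\,\Gamma(z_\rho(x))\,dx .
\end{equation}
\end{definition}

The function $H$ is continuous and nondecreasing in $\rho\in[0,\infty]$, and $H(\rho,\infty)=0$ exactly when $\rho\le1$. For finite $\rho$, the profile $z_\rho$ has compact support and is at most $z_\rho(0)<1$. It is Lipschitz, because $I'$ is bounded away from zero on $(0,z_\rho(0)]$. Moreover, \eqref{eq:Lc} gives
\begin{equation}
\frac{\rho\,\Lc\,p\,\varphi(x)}{\sqrt{\varepsilon K}}\;I(z_\rho(x))\le K\ln q,
\qquad\text{with equality if }z_\rho(x)>0.
\label{eq:budget}
\end{equation}

These quantities have a simple meaning. RLNC wastes a packet received at deficiency $r$ with probability $q^{-r}$. Lowering this to $zq^{-r}$ yields a mean overhead of $\Gamma(z)$ and costs $I(z)$ nats of relative entropy per receiver. In \eqref{eq:budget}, the receivers that finish in one step share the $K\ln q$ nats carried by one coding vector.

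\section{A Lower Bound for All Linear Schemes}
\label{sec:lower}

We first consider coding vectors that are fixed in advance. We use a theorem of Kova\v{c}evi\'c \cite[Theorem 5.1]{Kov}, specialized to projective space: \textit{for $m\ge h$, the probability that $m$ independent, identically distributed nonzero vectors span $\F^h$ is maximized by the uniform distribution on nonzero vectors.} The case $q=2$, $m=h$ appears in \cite{Alon}, and the corresponding result for the mean spanning time is proved in \cite{Gross}.

Let $\pi_j=\prod_{r>j}(1-q^{-r})$. By Euler's product identity,
\begin{equation}
(1-z)\sum_{j\ge0}\pi_jz^j=\prod_{r\ge1}\frac{1-q^{-r}}{1-zq^{-r}}=e^{-\Lambda(z)},\qquad 0\le z<1.
\label{eq:euler}
\end{equation}

\begin{lemma}
\label{lem:fixed}
Fix $j\ge0$. Suppose that a deterministic infinite sequence of vectors, from an $\F$-space of dimension at least $d$, is sent over the erasure channel. The first $d+j$ received vectors span the space with probability at most $\pi_j+o(1)$ as $d\to\infty$, uniformly over the space and the sequence.
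\end{lemma}

\begin{IEEEproof}
Fix $h$, and condition on the time $v+1$ of reception number $d+j+1$. With probability $1-o(1)$ we have $v-d\ge\varepsilon d/2$. The earlier reception times form a uniform $(d+j)$-subset of $\{1,\ldots,v\}$.

Reveal $d-h$ of these times, chosen at random, and take a linear map onto $\F^h$ that vanishes on their vectors. The images of the other $h+j$ vectors must span $\F^h$. Their times are sampled without replacement from at least $\varepsilon d/2$ positions, so the images are within $o(1)$ of an i.i.d.\ sample in total variation. Replacing zero images by a fixed nonzero vector can only help. The quoted theorem therefore bounds the probability by
\[
(1-q^{-h})^{-h-j}\prod_{r=j+1}^{h+j}(1-q^{-r})+o(1).
\]
The first term tends to $\pi_j$ as $h\to\infty$.
\end{IEEEproof}

We handle adaptivity by a union bound, as in the converse of rate-distortion theory. The bound is applied separately to short windows of time. Since Lemma~\ref{lem:fixed} is uniform, nothing that the transmitter did before a window needs to be counted.

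\begin{proposition}
\label{pro:lower}
If $\liminf L/\Lc\ge\rho$, every sequence of CSI schemes satisfies $\liminf\Delta\ge H(\rho,\beta)$. If $\rho>1$, then also $\Pr(X_1=\cdots=X_L=0)\to0$.
\end{proposition}

\begin{IEEEproof}
By continuity, assume that $1<\rho<\infty$. Fix a small $\delta>0$ and a compact interval $\mathcal I\subset\{x<\beta:z_\rho(x)>0\}$; if this set is empty, the first claim is trivial. Put $\ell=\lfloor K^{1/4}\rfloor$. Consider the windows $(u,u+\ell]$, where $u$ is a multiple of $\ell$ and $x_u\in\mathcal I$. For large $K$, they all end before $N$. Let
\[
\mathcal R_u=\{i:\ \delta p\ell\le K-S_i(u)\le(1-\delta)p\ell\}.
\]
The size of this set is binomial, and \eqref{eq:clt} gives
\begin{equation}
\E|\mathcal R_u|=(1-2\delta+o(1))\,\frac{Lp\ell\,\varphi(x_u)}{\sqrt{\varepsilon K}}.
\label{eq:Ru}
\end{equation}

Condition on the private randomness and on all erasures up to step $u$. For $\mathbf g\in(\F^K)^\ell$, let $X_i(\mathbf g)$ be the overhead that receiver $i\in\mathcal R_u$ would have if $\mathbf g$ were sent in the window and zero vectors afterwards, capped at a constant $J$. For fixed $\mathbf g$, these variables are independent.

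If $X_i(\mathbf g)\le j<J$, the next $K-S_i(u)+j$ received vectors span $\F^K/V_{i,u}$, whose dimension is at least $K-S_i(u)\ge\delta p\ell$. By Lemma~\ref{lem:fixed}, this has probability at most $\pi_j+o(1)$. Set $z=z_\rho(x_u)$. Summation by parts and \eqref{eq:euler} give
\[
\E\,z^{X_i(\mathbf g)}\le e^{-\Lambda(z)}+z^J+o(1)\le e^{-\Lambda(z)+\delta}
\]
if $J$ is large enough in terms of $q$, $\rho$ and $\delta$. The sequence $\hat{\mathbf g}$ that is actually sent is one of $q^{\ell K}$ possibilities. Hence
\[
\E\,z^{\sum_{i\in\mathcal R_u}X_i(\hat{\mathbf g})}\le q^{\ell K}e^{-(\Lambda(z)-\delta)|\mathcal R_u|}.
\]
Applying Jensen's inequality and then removing the conditioning, we obtain
\begin{equation}
\E\sum_{i\in\mathcal R_u}X_i(\hat{\mathbf g})
\ge\frac{(\Lambda(z)-\delta)\,\E|\mathcal R_u|-\ell K\ln q}{\ln(1/z)}
\ge\bigl(\Gamma(z)-O(\delta)\bigr)\E|\mathcal R_u|.
\label{eq:window}
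\end{equation}
The last step uses $z\le z_\rho(0)<1$ and $\ell K\ln q\le(1+O(\delta))I(z)\E|\mathcal R_u|$, which follows from \eqref{eq:budget} and \eqref{eq:Ru}.

A receiver in $\mathcal R_u$ has $S_i(u+\ell)\ge K+J$, except with probability $e^{-\Omega(\ell)}$. In that case $X_i(\hat{\mathbf g})=\min(X_i,J)$, which is at most its term in \eqref{eq:wald}. Its $K$-th reception then lies in the window, so it is counted in this way only once. Summing \eqref{eq:window} over the windows and using \eqref{eq:Ru} yields the Riemann-sum bound
\[
\liminf\Delta\ge\int_{\mathcal I}\varphi(x)\Gamma(z_\rho(x))\,dx-O(\delta).
\]
Letting $\delta\to0$ and enlarging $\mathcal I$ proves the first claim.

For the second claim, take one window with $x_u\to0$. If $\delta$ is small, then with probability $1-o(1)$ the set $\mathcal R_u$ has at least $m=\lceil(1+\delta)\ell K\ln q/I(0)\rceil$ members. Keep the first $m$. With probability $1-o(1)$, they all collect their $K$-th packet within the window. The probability that some $\mathbf g$ gives all of them zero overhead is at most $q^{\ell K}(\pi_0+o(1))^m$. This tends to zero because $\pi_0=e^{-I(0)}$.
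\end{IEEEproof}

\section{Feedback-Guided Network Coding}
\label{sec:upper}

We treat both kinds of feedback together by setting $\kappa=p$ for CSI and $\kappa=1$ for ACK. Choose a finite constant $\sigma$ with
\begin{equation}
\limsup\frac{\kappa L}{p\Lc}<\sigma,
\label{eq:sigma}
\end{equation}
and put
\[
\zeta_t=z_\sigma(x_t),\quad t_0=\lceil(1+\varepsilon)K\rceil,\quad t_1=\lceil2K/p\rceil,\quad R=\lceil K^{1/10}\rceil,\quad A=\lceil K^{1/5}\rceil.
\]
Note that $1+\varepsilon<1/p$, so the typical decoding time lies between $t_0$ and $t_1$.

Let $\tau$ be the step at which the deficiency of a receiver reaches $R$. The receiver is \textit{critical} at step $t$ if $t_0\le\tau<t\le\min(\tau+A,t_1)$ and $r_{t-1}>0$. In the ACK model, every critical receiver is \textit{active}. In the CSI model, a critical receiver is active if $e_t=1$. An active receiver with $r_{t-1}=r$ assigns to each $g\in\F^K$ the weight
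\begin{equation}
w_t(g)=\begin{cases}\zeta_t,&g\in V_{t-1},\\ (q^r-\zeta_t)/(q^r-1),&g\notin V_{t-1}.\end{cases}
\end{equation}
An inactive receiver assigns $w_t\equiv1$. In either case, $0\le w_t\le2$ and the average of $w_t$ over $\F^K$ is one.

Write $\E_e$ and $\Pr_e$ for averages over the erasure pattern of one receiver, with the coding vectors held fixed. Define
\[
M_t=\prod_{v\le t}w_v(g_v)\le2^A,\qquad Y_t=\E_e[M_t].
\]
Then $Y_t$ depends only on $g_1,\ldots,g_t$. It is positive, since a receiver that has lost every packet has $M_t=1$. Let $y_t(g)$ be the value of $Y_t/Y_{t-1}$ when $g_t=g$.

\textit{Encoding rule:} The transmitter selects $g_t=g$ with probability proportional to
\begin{equation}
W_t(g)=\prod_{i=1}^L\frac{w_{i,t}(g)}{y_t(g)},
\label{eq:rule}
\end{equation}
or uniformly if $W_t\equiv0$. The rule uses only the permitted feedback, and it coincides with RLNC outside $(t_0,t_1]$. It is a sequential form of the likelihood encoder of source coding \cite{Song}, with $\F^K$ as the codebook.

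Let $P$ be the law of the coding vectors and one erasure pattern under RLNC. Let $P^*$ be the law with density $M_{t_1}$ relative to $P$, and let $\E^*$ be its expectation. Under $P^*$, the erasures keep their distribution and $g_t$ has conditional density $w_t$ relative to the uniform law. Thus $P^*$ describes a receiver that has the transmitter to itself.

Under $P^*$, the coding is uniform up to step $\tau$, and a packet is wasted by then with probability at most $\sum_{r>R}q^{-r}\le q^{-R}$. Otherwise $\tau$ is the time of reception number $K-R$. By \eqref{eq:clt}, for $t_0<t\le t_1$ and $t-A\le u<t$,
\[
P^*(\tau=u)\le p\,\frac{\varphi(x_t)+o(1)}{\sqrt{\varepsilon K}}.
\]
At a critical step $v$, the deficiency drops from $r$ with probability $p(1-\zeta_vq^{-r})\in[p/2,p]$. As $z_\sigma$ is Lipschitz, replacing each $\zeta_v$ by $\zeta_t$ changes the probability of a path from step $u$ to step $t-1$ by a factor of $1+O(A^2/\sqrt K)=1+o(1)$. The resulting homogeneous chain spends $1/[p(1-\zeta_tq^{-r})]$ steps in state $r$ on average. Summing over $u$ gives, uniformly in $t$ and $1\le r\le R$,
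\begin{equation}
P^*(\text{critical at }t,\ r_{t-1}=r)\le\frac{\varphi(x_t)+o(1)}{\sqrt{\varepsilon K}\,(1-\zeta_tq^{-r})}.
\label{eq:occ}
\end{equation}

The key property of the scheme is that a receiver hardly notices the presence of the others.

\begin{lemma}
\label{lem:dec}
Assume \eqref{eq:sigma}. Under the rule \eqref{eq:rule}, the joint law of $g_1,\ldots,g_{t_1}$ and the erasure pattern of any one receiver is at negligible total variation distance from their law under $P^*$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:dec}, which relies on the estimates of Appendix~\ref{app:rlnc}.
\end{IEEEproof}

\begin{proposition}
\label{pro:upper}
Under \eqref{eq:sigma}, the scheme satisfies $\limsup\Delta\le H(\sigma,\beta)$. If \eqref{eq:sigma} holds with $\sigma=1$, then $X_1=\cdots=X_L=0$ except with negligible probability.
\end{proposition}

\begin{IEEEproof}
Under $P^*$, the following events fail with negligible probability: no packet is wasted by step $\tau$; $t_0\le\tau\le t_1-A$; and $T\le\tau+A$. The last two follow from Chernoff bounds, using $R=o(A)$. When all three occur, $T\le t_1$ and packets are wasted only at critical steps.

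A critical receiver of deficiency $r$ wastes a packet at step $t$ with probability $p\zeta_tq^{-r}$. By \eqref{eq:occ}, the expected number of packets wasted by step $\min(N,t_1)$ is therefore at most
\[
\sum_{t\le N}\frac{p\,(\varphi(x_t)+o(1))}{\sqrt{\varepsilon K}}\,\Gamma(\zeta_t)+o(1)=H(\sigma,\beta)+o(1).
\]
Here only $O(\sqrt K)$ terms are nonzero, and the $x_t$ are spaced by $p/\sqrt{\varepsilon K}$. The number in question never exceeds $t_1$, so Lemma~\ref{lem:dec} transfers the bound to the actual scheme.

After step $t_1$ the scheme is RLNC, which adds at most $\Gamma(1)\Pr(T>t_1)=o(1)$. Each term of \eqref{eq:wald} is at most the number of packets wasted by step $N$, and the first claim follows.

If $\sigma=1$, then $\zeta_t\equiv0$, so $\Pr(X_i>0)$ is negligible. A union bound over the $O(K^{3/2})$ receivers completes the proof.
\end{IEEEproof}

\begin{corollary}
\label{cor:main}
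If $L/\Lc\to\rho\in[0,\infty]$ and $x_N\to\beta\in(-\infty,\infty]$, then
\begin{gather}
\lim\Delta_{\mathrm{CSI}}=H(\rho,\beta),\\
H(\rho,\beta)\le\liminf\Delta_{\mathrm{ACK}}\le\limsup\Delta_{\mathrm{ACK}}\le H\!\left(\frac{\rho}{1-\varepsilon},\beta\right).
\label{eq:ack}
\end{gather}
In the absence of a deadline, all receivers can decode from their first $K$ packets with probability tending to one if $\rho<1$ with CSI, or if $\rho<1-\varepsilon$ with ACK. If $\rho>1$, this probability tends to zero for every scheme. If $\rho=\infty$, RLNC attains the limiting penalty.
\end{corollary}

\begin{IEEEproof}
Every ACK scheme is a CSI scheme, so Proposition~\ref{pro:lower} gives all the negative statements. For finite $\rho$, apply Proposition~\ref{pro:upper} with $\sigma\downarrow\kappa\rho/p$, or with $\sigma=1$ for zero overhead. Under RLNC, $X$ is independent of the erasure pattern and $\E X\le\Gamma(1)$. Hence \eqref{eq:wald} gives $\Delta\le\Gamma(1)\Pr(S(N)>K)\to H(\infty,\beta)$.
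\end{IEEEproof}

Direct evaluation of \eqref{eq:rule} takes exponential time. Well below the threshold, it can be replaced by the solution of a linear system.

\begin{corollary}
\label{cor:poly}
If $L=o(K^{3/2})$, a randomized polynomial-time ACK scheme achieves $\bar d=K/(1-\varepsilon)+o(1)$. If $L=o(K^{3/2}/\ln^2K)$, such a scheme also gives every receiver zero overhead with probability tending to one.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:poly}.
\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}

Table~\ref{tab} evaluates the limiting formulas for $\varepsilon=0.1$ and the field sizes examined in \cite{CT}. The last column is the excess of the RLNC delay over $K/(1-\varepsilon)$ for large $K$. It is also the delay saved by feedback below the threshold.

\begin{table}[ht]
\centering
\caption{Asymptotic thresholds and delay savings for $\varepsilon=0.1$}
\label{tab}
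\begin{tabular}{c|c|c|c}
$q$ & CSI threshold & ACK guarantee & $\Gamma(1)/p$ (time steps)\\ \hline
$2$ & $0.492\,K^{3/2}$ & $0.442\,K^{3/2}$ & $1.785$\\
$4$ & $3.27\,K^{3/2}$ & $2.94\,K^{3/2}$ & $0.468$\\
$16$ & $35.5\,K^{3/2}$ & $32.0\,K^{3/2}$ & $0.079$
\end{tabular}
\end{table}

For $q=2$ and $K=1000$, the two expressions are about $15{,}500$ and $14{,}000$ receivers, whereas the worst-case guarantee of \cite{Keller} covers two. These figures indicate scale only. Our results are asymptotic, and we have not run simulations.

\section{Conclusions and Future Directions}
\label{sec:concl}

We studied when feedback can remove the delay that a fixed field imposes on scalar linear broadcast with independent erasures. The answer depends on $L/K^{3/2}$. With current channel states, the optimal penalty vanishes up to an explicit threshold and then rises, along the curve $H$, to the penalty of RLNC.

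For acknowledgements alone, we have determined the order of the threshold but not its constant. We conjecture that the upper bound in \eqref{eq:ack} is tight, because the transmitter must also cater for receivers that will lose the packet. It is also open whether a polynomial-time encoder can approach $\Lc$, and how much feedback is needed to do so.

\appendices

\section{Two Estimates for Random Coding}
\label{app:rlnc}

In this appendix, the coding vectors are independent and uniform. For a constant $\gamma>0$, let $\mathcal G$ be the event that every nonzero $c\in\F^K$ has $\langle c,g_t\rangle\ne0$ for at least $\gamma K$ steps $t\le t_0$. We fix $\gamma$ so small that the Gilbert--Varshamov estimate gives
\[
\Pr(\mathcal G^c)\le q^{K-t_0}\sum_{j<\gamma K}\binom{t_0}{j}(q-1)^j=e^{-\Omega(K)}.
\]
A vector $c$ remains in the null space only if all those steps are erased. Hence, on $\mathcal G$,
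\begin{equation}
{\Pr}_e(c\in U_t)\le\varepsilon^{\gamma K}\qquad(c\ne0,\ t\ge t_0).
\label{eq:spread}
\end{equation}

Let $\xi_t=\ind\{g_t\in V_{t-1}\}$, and call $(e_v,\xi_v)_{v\le t}$ the \textit{record} of a receiver up to step $t$. The record determines the deficiencies, the weights $w_v(g_v)$ and $M_t$.

\begin{lemma}
\label{lem:avg}
Uniformly over functions $\phi$ of the record up to step $t_1$ with $|\phi|\le1$, the variance of $\E_e[\phi]$ is $e^{-\Omega(K)}$.
\end{lemma}

\begin{IEEEproof}
Given the erasure pattern and $g_1,\ldots,g_t$, the law of the remaining record depends on the coding vectors only through $r_t$. The $t$-th increment of the Doob martingale of $\E_e[\phi]$ thus has the form $\E_e[a_t(\xi_t-q^{-r_{t-1}})]$, where $|a_t|\le2$ and $a_t$ does not depend on $g_t$.

Consider two independent patterns, with null spaces $U,U'$ of dimensions $r,r'$ after step $t-1$. Over $g_t$, their indicators $\xi_t,\xi'_t$ have covariance $q^{-r-r'}(|U\cap U'|-1)\ge0$. The conditional variance of the increment is therefore at most
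\[
4\,\E_e\E_{e'}\bigl[q^{-r-r'}(|U\cap U'|-1)\bigr]\le4\max_{c\ne0}\E_e\bigl[q^{-r}\ind\{c\in U\}\bigr].
\]
For $t\le t_0$, this is $e^{-\Omega(K)}$, because $r\ge K-S(t_0)$ and $pt_0=(1-\varepsilon^2)K+O(1)$. For $t>t_0$, it is at most $4\varepsilon^{\gamma K}$ on $\mathcal G$ and at most $4$ otherwise. Summing over $t$ proves the lemma.
\end{IEEEproof}

Since $M_t\le2^A=e^{o(K)}$, Chebyshev's inequality gives the following consequence. If $t\le t_1$ and $\phi$ is a function of the record up to step $t$ with $|\phi|\le2$, then
\begin{equation}
\bigl|\E_e[M_t\phi]-\E^*[\phi]\bigr|\le e^{-\Omega(K)}\quad\text{with probability }1-e^{-\Omega(K)}.
\label{eq:avg}
\end{equation}
In particular, $Y_t$ and $y_t(g_t)$ are exponentially close to one with that probability.

The next estimate has an exponent arbitrarily close to $\ln q$. This is what allows the scheme to use the whole budget in \eqref{eq:budget}.

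\begin{lemma}
\label{lem:dep}
For $k$ receivers, let $\mathcal D_t$ be the event that all deficiencies after step $t$ are at most $R$ and that $c_1+\cdots+c_k=0$ for some nonzero $c_i\in U_{i,t}$. For every $\delta>0$, there is an even constant $k$ such that
\[
\Pr(\mathcal G\cap\mathcal D_t)\le q^{-(1-\delta)K}
\]
for all large $K$ and all $t_0\le t\le t_1$.
\end{lemma}

\begin{IEEEproof}
Choose an integer $B$, independent of $k$, with $\varepsilon^{\gamma B}\le q^{-2}$.

Suppose first that $c_1,\ldots,c_k$ have rank at most $k-B$. For at least $B$ indices $i$, the space $U_{i,t}$ then contains a nonzero vector of $\sum_{j<i}U_{j,t}$, whose dimension is at most $kR$. Fix coding vectors in $\mathcal G$ and expose the receivers in order. By \eqref{eq:spread}, this case has probability at most
\[
2^k\bigl(q^{kR}\varepsilon^{\gamma K}\bigr)^B\le q^{-2K+o(K)}.
\]

Suppose next that the rank exceeds $k-B$, and select a maximal independent subfamily. Expressing each other vector in this subfamily gives fewer than $B$ minimal linear relations, which span all relations. Since $\sum_ic_i=0$ involves every index, one of them involves $j\ge k/B$ indices. After rescaling, some $j$ receivers have null vectors that sum to zero, with any $j-1$ of them independent.

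There are at most $q^{(j-1)K}$ such tuples of vectors. Fix one, and fix the erasure patterns of these receivers, each of which must contain at least $K-R$ receptions. A step heard by $a<j$ of them imposes $a$ independent linear conditions on its coding vector. A step heard by all $j$ imposes $j-1$ conditions. If $C$ steps are heard by all, the tuple lies in the null spaces with probability at most $q^{-j(K-R)+C}$. As $C$ is binomial with parameters $t$ and $p^j$, the second case has probability at most
\[
2^kq^{-K+kR}\bigl(1+(q-1)p^{k/B}\bigr)^{t_1}.
\]
For sufficiently large $k$, this is at most $q^{-(1-\delta/2)K+o(K)}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:dec}}
\label{app:dec}

We follow the truncation method for soft covering \cite{Cuff}. The usual assumption of independent codewords is unavailable here, and Lemma~\ref{lem:dep} takes its place.

Let $Q_t$ be the following law. The vectors $g_1,\ldots,g_t$ are independent and uniform. Given them, the $L$ erasure patterns are independent, each with density $M_t/Y_t$ relative to its original law. Then $Q_0$ is the true law of the erasures, and $Q_t$ has density $W_t(g_t)$ relative to $Q_{t-1}$ extended by a uniform $g_t$.

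Write $\E_g$ for the average over $\F^K$ and put $Z=\E_gW_t(g)$. Extending $Q_{t-1}$ by one step of \eqref{eq:rule} gives a law at $L^1$ distance $\E_{Q_{t-1}}|Z-1|$ from $Q_t$. We show that this is negligible, uniformly for $t_0<t\le t_1$; it is zero for $t\le t_0$.

This suffices. Applying the same randomized rule cannot increase $L^1$ distance, so the errors add and the actual law is negligibly close to $Q_{t_1}$. The one-receiver marginal of $Q_{t_1}$ has density $M_{t_1}/Y_{t_1}$ relative to $P$. Its $L^1$ distance from $P^*$ is $\E_P|Y_{t_1}-1|$, which is negligible by Lemma~\ref{lem:avg}.

Choose $\delta>0$ with $\limsup\kappa L/(p\Lc)<(1-4\delta)\sigma$, and set $\theta=q^{(1-2\delta)K}$.

\textit{Step 1: Large weights are rare.} Let $0<s\le1$. For an active receiver of deficiency $r$, put $D_r=\E_g[w_t\ln w_t]\ge0$. Direct computation gives
\[
\frac{D_r}{1-\zeta_tq^{-r}}=\frac{\zeta_t\ln\zeta_t}{q^r-\zeta_t}+\ln\frac{q^r-\zeta_t}{q^r-1},
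\]
and these expressions sum to $I(\zeta_t)$ over $r\ge1$. Also, $\E_g[w_t^{1+s}\ln^2w_t]=O(q^{-r})$ uniformly, so Taylor's theorem gives $\E_g[w_t^{1+s}]-1\le sD_r+O(s^2q^{-r})$. A critical receiver is active with probability $\kappa$. From \eqref{eq:occ} and \eqref{eq:budget}, for a sufficiently small fixed $s$ and large $K$,
\[
L\bigl(\E^*[w_t(g_t)^s]-1\bigr)\le\frac{\kappa L(\varphi(x_t)+o(1))}{\sqrt{\varepsilon K}}\bigl(sI(\zeta_t)+O(s^2)\bigr)\le s(1-3\delta)K\ln q.
\]
By \eqref{eq:avg}, outside an exponentially unlikely set of coding vectors,
\[
\E_{Q_t}\bigl[W_t(g_t)^s\mid g_1,\ldots,g_t\bigr]
=\left(\frac{\E_e[M_t\,w_t(g_t)^s]}{Y_t\,y_t(g_t)^s}\right)^{L}\le2q^{s(1-3\delta)K}.
\]
Markov's inequality now gives $\alpha:=Q_t(W_t(g_t)>\theta)=e^{-\Omega(K)}$.

\textit{Step 2: Few pairs of candidates are correlated.} Put $f=w_t-1$, so that $|f|\le1$. Let $\chi$ be a nontrivial additive character of $\F$. For an active receiver of deficiency $r$,
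\begin{equation}
f(g)=-\frac{1-\zeta_t}{q^r-1}\sum_{c\in U_{t-1}\setminus\{0\}}\chi(\langle c,g\rangle),
\label{eq:fourier}
\end{equation}
while $f=0$ for an inactive one. Define
\[
\Psi(g)=\E_e[M_{t-1}f(g)],\qquad\Psi(g,g')=\E_e[M_{t-1}f(g)f(g')].
\]
Take $k$ from Lemma~\ref{lem:dep}, and write the $k$-th powers of these quantities as averages over $k$ independent patterns. By \eqref{eq:fourier} and orthogonality of characters, $\E_g\prod_{i\le k}f_i(g)$ vanishes unless $\mathcal D_{t-1}$ occurs. Its absolute value is always at most one. Hence, for independent uniform $g_1,\ldots,g_{t-1},g,g'$,
\[
\E[\ind_{\mathcal G}\Psi(g)^k]\le2^{Ak}q^{-(1-\delta)K},\qquad
\E[\ind_{\mathcal G}\Psi(g,g')^k]\le2^{Ak}q^{-(1-\delta)K}.
\]
Let $\eta=e^{-\sqrt K}$. Call $(g,g')$ \textit{bad} if one of $|\Psi(g)|$, $|\Psi(g')|$ and $|\Psi(g,g')|$ exceeds $\eta$. Since $k$ is even,
\begin{equation}
\Pr(\mathcal G\text{ occurs and }(g,g')\text{ is bad})\le3(2^A/\eta)^kq^{-(1-\delta)K}=q^{-(1-\delta)K+o(K)}.
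\label{eq:bad}
\end{equation}

\textit{Step 3: The second moment.} Expectations are now under $Q_{t-1}$. The event $\mathcal E=\mathcal G\cap\{Y_{t-1}\ge1/2\}$ is determined by $G=(g_1,\ldots,g_{t-1})$ and has probability $1-e^{-\Omega(K)}$. By the definition of $y_t$, we have $\E[W_t(g)\mid G]=1$ for every $g$. On $\mathcal E$, a pair that is not bad satisfies
\[
\E[W_t(g)W_t(g')\mid G]=\left(\frac{1+[\Psi(g)+\Psi(g')+\Psi(g,g')]/Y_{t-1}}{(1+\Psi(g)/Y_{t-1})(1+\Psi(g')/Y_{t-1})}\right)^{L}=1+O(L\eta).
\]

Let $W'=W_t\ind\{W_t\le\theta\}$ and $Z'=\E_gW'(g)$. Then $Z'\le Z$ and $\E[Z-Z']=\alpha$. Every pair, bad or not, has $\E[W'(g)W'(g')\mid G]\le\theta$. Together with \eqref{eq:bad}, these bounds give
\[
\E[\ind_{\mathcal E}(Z')^2]\le\Pr(\mathcal E)+O(L\eta)+q^{-\delta K+o(K)},\qquad
\E[\ind_{\mathcal E}Z']\ge\Pr(\mathcal E)-\alpha.
\]
Thus $\E[\ind_{\mathcal E}(Z'-1)^2]$ is negligible. Finally,
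\[
\E|Z-1|\le2\Pr(\mathcal E^c)+\alpha+\bigl(\E[\ind_{\mathcal E}(Z'-1)^2]\bigr)^{1/2},
\]
which is negligible, as required.

\section{Proof of Corollary~\ref{cor:poly}}
\label{app:poly}

Use the ACK weights with $\zeta_t\equiv0$, but choose $R\to\infty$ with $R\le K^{1/10}$ and $R^2L=o(K^{3/2})$. Define $P^*$ and $Q_t$ as before. The estimate \eqref{eq:avg} still holds, since it used only Lemma~\ref{lem:avg} and $M_t\le2^A$.

Let $\mathcal S_t$ be the event that the null spaces of the receivers active at step $t$ form a direct sum. On $\mathcal S_t$, the transmitter picks a uniform nonzero linear functional on each of these spaces, independently. By Gaussian elimination, it then draws a uniform $g_t$ that induces all of them. This samples $g_t$ with density $\prod_iw_{i,t}$. Off $\mathcal S_t$, it draws $g_t$ uniformly.

On $\mathcal S_t$, the extension of $Q_{t-1}$ by this rule has density $y_t(g_t)^L$ relative to $Q_t$. Its total variation distance from $Q_t$ is therefore at most
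\[
Q_t(\mathcal S_t^c)+\E_{Q_t}\bigl[(1-y_t(g_t)^L)^+\bigr].
\]
The second term is negligible by \eqref{eq:avg}. We now bound the first.

Under $P^*$, the number of receptions needed to reach deficiency $R$ is independent of the erasure pattern. Hence $P^*(\tau=u)=O(K^{-1/2})$ for $u\ge t_0$. A receiver then stays active for at most $R/p$ steps on average, so it is active at step $t$ with probability $O(R/\sqrt K)$. By \eqref{eq:avg}, the same bound holds under $Q_t$ given the coding vectors, outside an exponentially unlikely set. We may also assume $\mathcal G$ and $Y_t\ge1/2$.

Fix $\gamma'>0$ with $q^{\gamma'}\varepsilon^\gamma<1$. The number of active receivers is binomial with mean $o(K/R)$. Except with negligible probability, their deficiencies therefore total at most $\gamma'K$. Expose the receivers in order. As long as the sum of the earlier active null spaces has dimension at most $\gamma'K$, the next null space meets it nontrivially with probability at most $2^{A+1}q^{\gamma'K}\varepsilon^{\gamma K}$, by \eqref{eq:spread}. Hence $Q_t(\mathcal S_t^c)$ is negligible.

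As in Appendix~\ref{app:dec}, each receiver is thus negligibly close to $P^*$. Under $P^*$, no packet is wasted at a critical step, and $t_0\le\tau\le T\le\tau+A\le t_1$ except with negligible probability. The argument of Proposition~\ref{pro:upper} shows that $\E X_i$ is at most
\[
\sum_{r>R}\frac1{q^r-1}=O(q^{-R})
\]
plus a negligible term. This proves the first claim. For the second, take $R=\lceil2\log_qK\rceil$ and sum over the receivers.

\begin{thebibliography}{99}
\bibitem{Byers} J.~W. Byers, M.~Luby, and M.~Mitzenmacher, ``A digital fountain approach to asynchronous reliable multicast,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~20, no.~8, 2002.
\bibitem{Ho} T.~Ho \emph{et al.}, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, 2006.
\bibitem{Eryilmaz} A.~Eryilmaz, A.~Ozdaglar, and M.~M\'edard, ``On delay performance gains from network coding,'' in \emph{Proc. CISS}, 2006.
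\bibitem{Lucani} D.~E. Lucani, M.~M\'edard, and M.~Stojanovic, ``On coding for delay---Network coding for time-division duplexing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, 2012.
\bibitem{CT} I.~Chatzigeorgiou and A.~Tassi, ``Decoding delay performance of random linear network coding for broadcast,'' \emph{IEEE Trans. Veh. Technol.}, vol.~66, no.~8, 2017.
\bibitem{Yang} H.~Yang and R.~D. Wesel, ``Systematic transmission with fountain parity checks for erasure channels with stop feedback,'' arXiv:2307.14507, 2023.
\bibitem{Keller} L.~Keller, E.~Drinea, and C.~Fragouli, ``Online broadcasting with network coding,'' in \emph{Proc. NetCod}, 2008.
\bibitem{Sung} C.~W. Sung, L.~Huang, H.~Y. Kwan, and K.~W. Shum, ``Linear network code for erasure broadcast channel with feedback: Complexity and algorithms,'' arXiv:1205.5324, 2012.
\bibitem{Yu} M.~Yu, P.~Sadeghi, and N.~Aboutorab, ``On deterministic linear network coded broadcast and its relation to matroid theory,'' arXiv:1406.5860, 2014.
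\bibitem{Kov} M.~Kova\v{c}evi\'c, ``Maximum probability of independence in transitive matroids,'' arXiv:2605.23291, 2026.
\bibitem{Alon} N.~Alon, ``Erasure codes and Tur\'an hypercube problems,'' arXiv:2403.16319, 2024.
\bibitem{Gross} R.~Gross, Y.~Grunbaum, M.~Bertuzzo, E.~Yaakobi, and A.~Ravagnani, ``Optimal codes for the coverage depth problem and the performance of random codes,'' arXiv:2610.07370, 2026.
\bibitem{Song} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.
\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\end{thebibliography}

\end{document}
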